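# Uniform linear independence constants of Gaussian Gabor dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m$-th uniform linear independence constant $c_m$ of a dictionary is the infimum of the lower Riesz bounds of its linearly independent $m$-element subsets. We study its decay for the Gaussian Gabor system over a lattice $\Lambda\subset\mathbb C^d$, and show that it is governed by the complex subtori of $\mathbb C^d/\Lambda$. For every lattice, $c_m^{2/m}$ converges to the minimum of $1$ and the areas of the elliptic curves in this torus. For all but at most $d$ dilates of any lattice, either the system is a Riesz sequence, or $\log(1/c_m)\asymp m^{1/k}$, where $k$ is the least dimension of a subtorus over which it is not a Riesz sequence. Almost every lattice of covolume less than one has $k=d$, which is the best order possible for a Gaussian Gabor frame. For $d=1$ we also find the exponential rate over every infinite separated set.

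**Mathematics Subject Classification (2020).** Primary 42C15; Secondary 41A46, 30H20, 32A15.

**Keywords.** Nonlinear approximation, Uniform linear independence, Gabor frames, Fock space, Complex tori.

**1. Introduction.** Approximation by $m$ elements of a redundant dictionary is stable only if these elements cannot nearly cancel. Bechler [2] measured this by the *uniform linear independence* (ULI) constants $c_m$. He proved that best $m$-term approximants exist for every Bessel dictionary with $c_m>0$, and asked to what extent Gabor and wavelet frames have the ULI property.

The size of $c_m$ matters as much as its positivity. The number $1/c_m$ is the sharp bound for the coefficients of a best approximant to a unit vector. Up to a factor of two, $1/c_{2m}$ is the unavoidable amplification of noise in recovering an $m$-term expansion. For exponentials, such estimates are the subject of the Turán–Nazarov inequality [15] and of the theory of superresolution [6, 7]. This paper considers the corresponding question in time-frequency analysis: *How fast does $c_m$ decay for a Gaussian Gabor dictionary?*

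Lagrange interpolation gives $c_m\ge\exp(-Cm\log m)$ on any lattice. The true order turns out to depend on the arithmetic of the lattice, and not only on its density. For the standard frames over $a\mathbb Z^d\times b\mathbb Z^d$ with $ab<1$, we obtain $c_m=(ab)^{m/2+o(m)}$ in every dimension. For almost every lattice of covolume less than one, we obtain instead $\log(1/c_m)\asymp m^{1/d}$. Apart from at most $d$ critical dilates of each lattice, the only unbounded orders of $\log(1/c_m)$ are $m,m^{1/2},\dots,m^{1/d}$.

Linnell [13] proved that lattice Gabor systems are finitely linearly independent, a property which can fail off lattices [8]. Lower bounds for certain finite systems appear in [4], and Gram eigenvalues of finitely many Gaussian atoms are estimated in [12]. The closest work is that of Gröchenig [10]. He showed that, for a well localized redundant Gabor frame, the lower Riesz bounds of the sections over balls decay rapidly, and he raised the question of matching lower estimates. The estimates below are two-sided and concern all $m$-element subsets, whatever their shape or diameter.

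Complex tori were connected with the frame property of Gaussian systems in [11, 14]. Luef and Wang [14] use Demailly's mass concentration [5]. In our argument a discrete solution of the real Monge–Ampère equation plays a related role. The exact rate comes from a self-commutator trace argument of the kind used by Berger and Shaw [3].

Section 2 contains the definitions. The results and their consequences are stated in Section 3, and the theorems are proved in Section 4.

**2. Preliminaries.** We identify $(u,\omega)\in\mathbb R^{2d}$ with $\lambda=u-i\omega\in\mathbb C^d$ and write $g_\lambda(t)=e^{2\pi i\omega\cdot t}g(t-u)$. The Gaussian is $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$. A *window of degree $n$* is a unit vector $g=P\varphi\in L^2(\mathbb R^d)$, where $P$ is a polynomial of degree $n$. Throughout, $\Lambda$ is a lattice of full rank in $\mathbb C^d$. The positive constants $C,\kappa$ may change from line to line, but do not depend on $m$ or on the finite set under consideration. The symbol $\asymp$ refers to $m\to\infty$.

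**Definition 2.1.** For a finite set $X\subset\mathbb C^d$ and an infinite set $Z\subset\mathbb C^d$, let
$$\sigma(g,X)=\min_{\|x\|_2=1}\Big\|\sum_{a\in X}x_ag_a\Big\|,\qquad c_m(g,Z)=\inf\{\sigma(g,X):X\subset Z,\ \#X=m\}.$$
We omit $g$ when $g=\varphi$.

For our windows all finite subsystems are linearly independent, so $c_m$ is the best constant in the property $\mathrm{ULI}(m)$ of [2]. It is nonincreasing in $m$, and $\sigma(g,X)$ is invariant under translations of $X$.

We work in the Fock space $\mathcal F$ of entire functions with $\|F\|^2=\int_{\mathbb C^d}|F|^2e^{-\pi|z|^2}<\infty$. The Bargmann transform maps $L^2(\mathbb R^d)$ unitarily onto $\mathcal F$ [9, Section 3.4]. It takes a window $g$ of degree $n$ to a polynomial $p$ of degree $n$, and $g_a$ to a unimodular multiple of $W_ap$, where
$$W_aF(z)=e^{\pi z\cdot\bar a-\pi|a|^2/2}F(z-a).$$
The Gaussian atoms correspond to $e_a=W_a1$, and $\langle F,e_a\rangle=F(a)e^{-\pi|a|^2/2}$.

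The *upper density* of $Z$ is $D^+(Z)=\limsup_{R\to\infty}\sup_z\#(Z\cap B(z,R))/|B(0,R)|$. Averaging over centres gives
$$\sup_z\#(Z\cap B(z,R))\ge D^+(Z)\,|B(0,R)|\qquad\text{for every }R>0.\tag{2.1}$$

**Theorem 2.2** (Seip and Wallstén [17]). *If $Z\subset\mathbb C$ is separated and $D^+(Z)<1$, then $\{e_a\}_{a\in Z}$ is a Riesz sequence.*

**Definition 2.3.** A *subtorus* is a complex subspace $E\ne\{0\}$ such that $\Lambda\cap E$ is a lattice in $E$. Its dimension is the complex dimension of $E$, and its *volume* $v(E)$ is the covolume of $\Lambda\cap E$ in $E$. A subtorus of dimension one is an *elliptic curve*. We write $v_1(\Lambda)$ for the least volume of an elliptic curve, with $v_1(\Lambda)=\infty$ if there is none.

A plane spanned by a sublattice of rank two and covolume $v$ is determined by a vector of length $v$ in the lattice $\bigwedge^2\Lambda$. Hence only finitely many elliptic curves have volume below a given bound.

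**Example 2.4.** (i) For $\Lambda=a\mathbb Z^d\times b\mathbb Z^d$ we have $v_1(\Lambda)=ab$. Indeed, area on a complex line is given by the symplectic form, whose values on $\Lambda$ lie in $ab\mathbb Z$, and the coordinate lines have volume $ab$.

(ii) Let $E=\mathbb C^k\times\{0\}$ and $\Lambda=M\mathbb Z[i]^d$, where $M$ is an invertible real linear map with $ME=E$. For almost every such $M$, the only subtori are $E$ and $\mathbb C^d$. To see this, fix a rational real subspace $U\ne\{0\},E,\mathbb C^d$. The condition that $MU$ be complex is algebraic in $M$. It fails for some $M$: one can move $U\cap E$, move the image of $U$ in $\mathbb C^d/E$, or tilt $U$ if it is a complement of $E$. There are only countably many $U$. In particular, taking $k=d$, almost every lattice has no subtorus except $\mathbb C^d$.

**Definition 2.5.** For $\alpha>0$ and $F$ entire, let $|F|_\alpha=\sup_z|F(z)|e^{-\pi\alpha|z|^2/2}$. We say that $F$ is *fundamental* for $X\subset\mathbb C^d$ if $F(0)=1$ and $F=0$ on $X\setminus\{0\}$. Put
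$$N_\alpha(X)=\inf\{|F|_\alpha:F\text{ is fundamental for }X\},\qquad \delta(X)=\inf\{\alpha>0:N_\alpha(X)<\infty\}.$$
The *critical numbers* of $\Lambda$ are
$$\delta_k=\sup\{\delta(\Lambda\cap E):E\text{ is a subtorus of dimension at most }k\},\qquad 0\le k\le d,$$
where the supremum of the empty set is $0$.

By Montel's theorem, $N_\alpha(X)$ is attained when it is finite. If $X$ lies in a complex subspace, then $N_\alpha(X)$ and $\sigma(X)$ may be computed in that subspace. Multiplication and dilation of functions give
$$N_{\alpha+\beta}(X\cup Y)\le N_\alpha(X)N_\beta(Y),\qquad N_\alpha(X)=N_1(\sqrt\alpha X).\tag{2.2}$$
Thus $0=\delta_0\le\delta_1\le\dots\le\delta_d=\delta(\Lambda)$, and $\delta_k(t\Lambda)=t^{-2}\delta_k(\Lambda)$. The following estimate is proved in Section 4.

**Proposition 2.6.** *A subtorus $E$ of dimension $k$ satisfies $v(E)^{-1/k}\le\delta(\Lambda\cap E)<\infty$, with equality on the left if $k=1$. In particular, $\delta_1=1/v_1(\Lambda)$.*

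**3. Formulation of results.** The main theorem gives the order of the ULI constants.

**Theorem 3.1.** *Let $\Lambda\subset\mathbb C^d$ be a lattice and $1\le k\le d$.*

(i) *If $\delta_{k-1}<1$, then $c_m(\Lambda)\ge\exp(-Cm^{1/k})$ for all $m$.*

(ii) *If $\delta_k>1$, then $c_m(\Lambda)\le\exp(-\kappa m^{1/k})$ for all large $m$.*

(iii) *If $\delta_d<1$, then $\{\varphi_\lambda\}_{\lambda\in\Lambda}$ is a Riesz sequence.*

*Consequently, if no critical number equals $1$, then either $\{\varphi_\lambda\}_{\lambda\in\Lambda}$ is a Riesz sequence, or*
$$\log\frac1{c_m(\Lambda)}\asymp m^{1/k},$$
*where $k$ is the least dimension of a subtorus $E$ for which $\{\varphi_\lambda\}_{\lambda\in\Lambda\cap E}$ is not a Riesz sequence.*

The last assertion applies to $t\Lambda$ for all but at most $d$ values of $t>0$. By Proposition 2.6, small dilates of the lattices in Example 2.4(ii) realize every $k\in\{1,\dots,d\}$.

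The next two theorems give the exact exponential rate. In the plane it follows from an inequality valid for arbitrary configurations.

**Theorem 3.2.** (i) *For every set $X\subset\mathbb C$ of $m$ points and every $0<t\le1$,*
$$\sigma(tX)\ge t^{m-1}\sigma(X).$$

(ii) *For every infinite separated set $Z\subset\mathbb C$,*
$$\lim_{m\to\infty}c_m(Z)^{2/m}=\min\{1,1/D^+(Z)\}.$$

**Theorem 3.3.** *For every $d$ and every lattice $\Lambda\subset\mathbb C^d$,*
$$\lim_{m\to\infty}c_m(\Lambda)^{2/m}=\min\{1,v_1(\Lambda)\}.$$

Under a density assumption, the order $m^{1/k}$ persists for all finite combinations of Hermite functions.

**Theorem 3.4.** *Let $g$ be a window of degree $n$, and let $k$ be the least dimension of a subtorus of $\Lambda$. Then $c_m(g,\Lambda)\ge\exp(-Cm^{1/k})$. If some subtorus of dimension $k$ has volume less than $\binom{n+d-k}{n}^{-1}$, then $\log(1/c_m(g,\Lambda))\asymp m^{1/k}$.*

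It follows that generic lattices have the best possible order.

**Corollary 3.5.** *For almost every lattice $\Lambda\subset\mathbb C^d$ of covolume less than $1$ and every window $g=P\varphi$,*
$$\log(1/c_m(g,\Lambda))\asymp m^{1/d}.$$
*Every frame $\{g_a\}_{a\in Z}$ with such a window, regular or not, has $c_m(g,Z)\le\exp(-\kappa m^{1/d})$ for large $m$.*

*Proof.* The first assertion follows from Example 2.4(ii) and Theorem 3.4. A Gabor frame with a Schwartz window has lower density greater than $1$ [1], so the second follows from Lemma 4.6 below. $\square$

For $d=2$, Proposition 2.6 makes the alternative explicit.

**Corollary 3.6.** *Let $\Lambda\subset\mathbb C^2$ have covolume less than $1$. If $v_1(\Lambda)<1$, then $c_m(\Lambda)=v_1(\Lambda)^{m/2+o(m)}$. If $v_1(\Lambda)>1$, then $\log(1/c_m(\Lambda))\asymp\sqrt m$.*

We record the meaning of these estimates for approximation. The argument for part (ii) is standard; compare [6].

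**Corollary 3.7.** *Let $\Lambda$ be a lattice, $g=P\varphi$ a window, and $c_m=c_m(g,\Lambda)$.*

(i) *Every $f\in L^2(\mathbb R^d)$ has a best $m$-term approximant from $\{g_\lambda\}_{\lambda\in\Lambda}$. The supremum of the $\ell^2$ norms of the coefficients of such approximants, over $\|f\|=1$, equals $1/c_m$.*

(ii) *The minimax $\ell^2$ error of recovering an $m$-sparse sequence $x$ from $\sum x_\lambda g_\lambda$, observed with an error of norm at most $\varepsilon$, lies between $\varepsilon/c_{2m}$ and $2\varepsilon/c_{2m}$.*

*Proof.* The system is Bessel and $c_m>0$, so existence follows from [2, Theorem 3.1], applied in its closed span. A best approximant is an orthogonal projection of $f$, and an $m$-term sum is its own best approximant. This proves (i). Two $m$-sparse sequences consistent with the same data differ by at most $2\varepsilon/c_{2m}$. Conversely, a $2m$-sparse sequence whose synthesis has norm $2\varepsilon$ is the difference of two such sequences. $\square$

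Our results leave open the precise order when some $\delta_k$ equals $1$, although Theorem 3.1(i), (ii) and Theorem 3.3 still apply there. We make no claim about windows other than $P\varphi$.

**4. Proofs of theorems.** Six lemmas are needed. The first relates Riesz bounds to fundamental functions.

**Lemma 4.1.** *Let $0<\alpha<1$, let $g$ be a window with Bargmann transform $p$, and let $X\subset\Lambda$ be finite. Suppose that for each $a\in X$ there is an entire $G_a$ with $|G_a|_\alpha\le N$, $\langle G_a,p\rangle=1$, and $\langle G_a,W_\lambda p\rangle=0$ for $0\ne\lambda\in X-a$. Then $\sigma(g,X)\ge\kappa/N$, where $\kappa=\kappa(\alpha,\Lambda)$. In particular,*
$$\sigma(X)\ge\kappa\big/\max_{a\in X}N_\alpha(X-a).\tag{4.1}$$
*Conversely, every finite $X\subset\mathbb C^d$ containing $0$ satisfies*
$$N_1(X)\le1/\sigma(X).\tag{4.2}$$

*Proof.* The functions $F_a=W_aG_a$ are biorthogonal to $\{W_ap\}_{a\in X}$. They satisfy $|F_a(z)|e^{-\pi|z|^2/2}\le N\theta(z-a)$, where $\theta(z)=e^{-\pi(1-\alpha)|z|^2/2}$. By the Cauchy–Schwarz inequality,
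$$\Big\|\sum x_aF_a\Big\|^2\le N^2\|x\|_2^2\,\sup_z\sum_{\lambda\in\Lambda}\theta(z-\lambda)\int\theta .$$
The first assertion now follows from $\|x\|_2^2=\langle\sum x_aF_a,\sum x_aW_ap\rangle$. For (4.2), take the vector $F$ corresponding to $e_0$ in the dual basis of $\{e_a\}_{a\in X}$. It is fundamental for $X$, and $|F|_1\le\|F\|\le1/\sigma(X)$. $\square$

The next lemma is a weighted form of the classical correction of approximate interpolants by a Neumann series.

**Lemma 4.2.** *Let $X\subset\mathbb C^d$ be finite, $0\in X$, $\gamma>0$, and let $w:\mathbb C^d\to\mathbb R$ satisfy $w(0)=0$. Suppose that for every $a\in X$ there are a real linear form $\ell_a$, a function $h_a\ge0$, and an entire function $G_a$ such that $G_a(0)=1$, $|G_a|_\gamma\le B$, and*
$$w(a+z)\ge w(a)+\ell_a(z)+h_a(z)\qquad(z\in\mathbb C^d),\tag{4.3}$$
$$\sum_{0\ne\lambda\in X-a}|G_a(\lambda)|e^{-\pi\gamma|\lambda|^2/2-h_a(\lambda)}\le\tfrac12.\tag{4.4}$$
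*Then $X$ has a fundamental function $F$ with $|F(z)|\le2Be^{\pi\gamma|z|^2/2+w(z)}$.*

*Proof.* Put $\Psi(z)=\pi\gamma|z|^2/2+w(z)$. Let $L_a$ be the complex linear form whose real part is $\pi\gamma\operatorname{Re}(z\cdot\bar a)+\ell_a(z)$, and define $F_a(a+z)=G_a(z)e^{\Psi(a)+L_a(z)}$. By (4.3),
$$|F_a(a+z)|e^{-\Psi(a+z)}\le|G_a(z)|e^{-\pi\gamma|z|^2/2-h_a(z)}\le B.$$
The matrix $(F_a(b)e^{-\Psi(b)})_{b,a\in X}$ has ones on the diagonal. By (4.4), it is within distance $1/2$ of the identity as an operator on $\ell^1(X)$. Hence it maps some $x$ with $\|x\|_1\le2$ to the unit vector at $0$. Take $F=\sum x_aF_a$. $\square$

**Lemma 4.3.** *Let $U\subset\mathbb C^d$ be a real subspace and $\Gamma=\Lambda\cap U$.*

(i) *If $0<\alpha<\delta(\Gamma)$, then every entire $G$ with $G(0)=1$ and $|G|_\alpha<\infty$ satisfies*
$$\sum_{0\ne\lambda\in\Gamma}|G(\lambda)|e^{-\pi\alpha|\lambda|^2/2}>\tfrac12 .$$

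(ii) *Either $\delta(\Gamma)=0$, or $\delta(\Gamma)=\delta(\Lambda\cap E)$ for some subtorus $E\subset U$.*

*Proof.* If (i) fails, apply Lemma 4.2 to the sets $\Gamma\cap B(0,R)$, with $\gamma=\alpha$, $w=\ell_a=h_a=0$ and $G_a=G$. Letting $R\to\infty$ and using Montel's theorem, we get $N_\alpha(\Gamma)<\infty$, a contradiction.

We prove (ii) by induction on $\dim U$. We may assume that $\Gamma$ spans $U$. There is nothing to prove if $U$ is zero or complex. Otherwise choose a real linear form $\ell$ vanishing on $U$ but not on $iU$. Then $\xi(z)=\ell(iz)+i\ell(z)$ is complex linear, real on $U$, and not identically zero there. Thus $U'=U\cap\ker\xi$ has smaller dimension, and it suffices to show that $\delta(\Lambda\cap U')=\delta(\Gamma)$.

Suppose that $\delta(\Lambda\cap U')<\beta<\alpha<\delta(\Gamma)$. Take a fundamental function $F$ for $\Lambda\cap U'$ with $|F|_\beta<\infty$, and put
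$$G_s(z)=F(z)\frac{\sin s\xi(z)}{s\xi(z)}.$$
Then $G_s(0)=1$ and $|G_s|_\alpha<\infty$. On $\Gamma\setminus\{0\}$ we have $|G_s|\le|F|$, and $G_s\to0$ pointwise as $s\to\infty$. By dominated convergence, this contradicts (i). $\square$

The key step is to construct a slowly growing convex weight with a corner at every point of a given set. Fix $1\le r\le2d$, and regard $\mathbb C^d$ as $\mathbb R^{2d}$ with the real inner product $(\cdot,\cdot)$. Let $\mathcal U_r$ be the compact set of families $u=(u_J)$, where $J$ runs over the $r$-element subsets of $\{1,\dots,2d\}$ and $u_J$ is a unit vector in the coordinate subspace $\mathbb R^J$. Put
$$h_u(z)=\sum_J|(u_J,z)|.$$
The zero set of $h_u$ is a subspace of dimension less than $r$. Indeed, a subspace of dimension at least $r$ projects onto some $\mathbb R^J$, so it cannot be orthogonal to $u_J$.

**Lemma 4.4.** *For every set $X\subset\mathbb R^{2d}$ of $m$ points there is a function $w$, with $w(0)=0$ and $w(z)\le C_dm^{1/r}|z|$, such that each $a\in X$ satisfies (4.3) with some $\ell_a$ and with $h_a=h_{u(a)}$ for some $u(a)\in\mathcal U_r$.*

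*Proof.* Fix $J$ and choose distinct points $y_1,\dots,y_{2m}\in2\mathbb Z^J$ with $|y_i|\le Cm^{1/r}$. Among the maps $i\mapsto a_i\in X$ taking every value exactly twice, choose one which maximizes $\sum_i(y_i,a_i)$. No permutation increases this sum, so the set of pairs $(a_i,y_i)$ is cyclically monotone.

By Rockafellar's theorem [16, Theorem 24.8], there is a proper convex function $f$ such that $y_i$ is a subgradient of $f$ at $a_i$ for all $i$. The function
$$w_J(z)=\max_i\big(f(a_i)+(y_i,z-a_i)\big)$$
agrees with $f$ on $X$ and has Lipschitz constant at most $Cm^{1/r}$. If $y,y'$ are the two points assigned to $a$, then
$$w_J(a+z)-w_J(a)\ge\max\{(y,z),(y',z)\}=\tfrac12(y+y',z)+\tfrac12|(y-y',z)|.$$
Since $|y-y'|\ge2$, we may take $u(a)_J=(y-y')/|y-y'|$ and $w=\sum_J(w_J-w_J(0))$. $\square$

**Lemma 4.5.** *Let $\mathcal X$ be a family of subsets of $\Lambda$ which is invariant under lattice translations and closed in $\{0,1\}^\Lambda$. Let $1\le r\le2d$ and $\beta\ge0$. Suppose that $\delta(X\cap U)\le\beta$ for all $X\in\mathcal X$ and all real subspaces $U$ of dimension less than $r$. Then for every $\alpha>\beta$ there is $C$ such that*
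$$\log N_\alpha(X)\le C(\#X)^{2/r}$$
*for all finite $X\in\mathcal X$ containing $0$.*

*Proof.* Choose $\beta<\beta'<\gamma<\alpha$. For an entire $G$ with $|G|_{\beta'}<\infty$ and for $M>0$, consider
$$S_{G,M}(X,u)=\sum_{0\ne\lambda\in X}|G(\lambda)|e^{-\pi\gamma|\lambda|^2/2-Mh_u(\lambda)}.$$
The terms are dominated by $|G|_{\beta'}e^{-\pi(\gamma-\beta')|\lambda|^2/2}$. Hence $S_{G,M}$ is continuous on the compact space $\mathcal X\times\mathcal U_r$.

Given $(X,u)$, the hypothesis provides such a $G$ which is fundamental for $X\cap\{h_u=0\}$. For this $G$ we have $S_{G,M}(X,u)\to0$ as $M\to\infty$. Therefore the open sets $\{S_{G,M}<1/2\}$, with $G(0)=1$, cover $\mathcal X\times\mathcal U_r$. Take a finite subcover, and let $M$ and $B$ be the largest values of $M$ and $|G|_\gamma$ which occur in it.

Now let $0\in X\in\mathcal X$ and $\#X=m$, and take $w$ and $u(a)$ from Lemma 4.4. For each $a\in X$, the pair $(X-a,u(a))$ belongs to a member of the subcover. This gives $G_a$ satisfying (4.4) with $h_a=Mh_{u(a)}$. Lemma 4.2, applied to the weight $Mw$, yields a fundamental function with
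$$|F(z)|\le2B\exp\big(\pi\gamma|z|^2/2+C_dMm^{1/r}|z|\big).$$
Finally, $C_dMm^{1/r}|z|\le\pi(\alpha-\gamma)|z|^2/2+Cm^{2/r}$. $\square$

**Lemma 4.6.** *Let $g$ be a window of degree $n$, $E$ a complex subspace of dimension $k\ge1$, and $q=\binom{n+d-k}{n}$. If $Z\subset E$ has upper density greater than $q$ in $E$, then $c_m(g,Z)\le\exp(-\kappa m^{1/k})$ for large $m$.*

*Proof.* Fix $\rho>1$ with $q\rho^k<D^+(Z)$. For a large integer $\nu$, put $m_\nu=q\binom{\nu+k-1}{k}+1$ and $\pi R^2=\nu/\rho$. A ball of radius $R$ in $E$ has volume $(\nu/\rho)^k/k!$. By (2.1), some such ball contains a set $X$ of $m_\nu$ points of $Z$. After a translation, its centre is $0$.

Let $p$ be the Bargmann transform of $g$. For $a\in E$, the function $W_ap$ is a polynomial of degree at most $n$ in the variables of $E^\perp$. The Taylor polynomials of degree less than $\nu$ of these functions thus lie in a space of dimension less than $m_\nu$. Hence there is a unit vector $x$ such that $f=\sum_{a\in X}x_aW_ap$ has no terms of degree less than $\nu$.

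With $s=\sqrt\rho$ we have
$$(W_ap)(sz)=e^{\pi(\rho-1)|a|^2/2}\,W_{sa}\big[p(s\,\cdot+(\rho-1)a)\big](z).$$
Since homogeneous polynomials of different degrees are orthogonal,
$$\rho^{\nu/2}\|f\|\le\|f(s\,\cdot)\|\le C\sqrt{m_\nu}\,(1+R)^ne^{\pi(\rho-1)R^2/2}.$$
Thus $c_{m_\nu}(g,Z)\le C\nu^C\exp\big(-\tfrac\nu2(\log\rho-1+1/\rho)\big)$. The claim follows because $\log\rho-1+1/\rho>0$, $m_\nu\asymp\nu^k$, and $c_m$ is nonincreasing. $\square$

*Proof of Proposition 2.6.* Let $\Gamma=\Lambda\cap E$. Lemma 4.3(i), with $G=1$ and $\alpha$ large, shows that $\delta(\Gamma)<\infty$.

If $\alpha>\delta(\Gamma)$, then $\delta(\sqrt\alpha\,\Gamma)<1$, so $\inf_mc_m(\sqrt\alpha\,\Gamma)>0$ by (4.1). Lemma 4.6 with $n=0$ then forces $\alpha^kv(E)\ge1$. Conversely, if $k=1$ and $\alpha v(E)>1$, then Theorem 2.2, (4.2) and Montel's theorem give $N_\alpha(\Gamma)=N_1(\sqrt\alpha\,\Gamma)<\infty$. $\square$

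**4.1. Proof of Theorem 3.1.** (i) By Lemma 4.3(ii), $\delta(\Lambda\cap U)\le\delta_{k-1}$ for every real subspace $U$ of dimension less than $2k$. Apply Lemma 4.5 to the family of all subsets of $\Lambda$, with $r=2k$ and $\delta_{k-1}<\alpha<1$. Then use (4.1).

(ii) There is a subtorus $E$ of dimension at most $k$ such that $\Gamma=\Lambda\cap E$ has $\delta(\Gamma)>1$. Fix $1<\alpha<\delta(\Gamma)$ and put $X_R=\Gamma\cap B(0,R)$. By (4.2), $X_R$ has a fundamental function $G$ with $|G|_1\le1/\sigma(X_R)$. Lemma 4.3(i) gives
$$\sigma(X_R)\le2\sum_{\lambda\in\Gamma\setminus X_R}e^{-\pi(\alpha-1)|\lambda|^2/2}\le Ce^{-\kappa R^2}.$$
Since $\#X_R\le CR^{2k}$ for $R\ge1$, the assertion follows.

(iii) For $\delta_d<\alpha<1$ we have $N_\alpha(X-a)\le N_\alpha(\Lambda)<\infty$ in (4.1). This gives the lower Riesz bound, and the system is Bessel.

Finally, suppose that no critical number equals $1$. Then either $\delta_d<1$, or $\delta_{k-1}<1<\delta_k$ for exactly one $k$. In the second case, (iii) applies within each subtorus of dimension less than $k$, and (ii) applies within some subtorus of dimension $k$. This identifies $k$ as stated. $\square$

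**4.2. Proof of Theorem 3.2.** *Step 1.* Let $V=\operatorname{span}\{e_a:a\in X\}$. On exponential polynomials, the operator $A=\pi^{-1/2}d/dz$ has the formal adjoint $A^*f=\pi^{1/2}zf$, and $\|A^*f\|^2=\|Af\|^2+\|f\|^2$. Since $Ae_a=\sqrt\pi\,\bar a\,e_a$, the space $V$ is invariant under $A$.

Let $T=A|_V$. Then $T^*f$ is the orthogonal projection of $A^*f$ onto $V$, so $I+T^*T-TT^*\ge0$ on $V$. This operator has trace $m$, and hence norm at most $m$. Therefore
$$\|Tf\|^2-\|T^*f\|^2\le(m-1)\|f\|^2\qquad(f\in V).\tag{4.5}$$

*Step 2.* Define $S:\mathbb C^X\to V$ by $Sx=\sum x_ae_a$, and let $\Delta$ be the diagonal matrix with entries $\sqrt\pi\,\bar a$. Then $TS=S\Delta$. Write $\sigma=\sigma(X)$, choose a unit vector $x$ with $S^*Sx=\sigma^2x$, and put $f=Sx$. We have $S^*T^*f=\sigma^2\Delta^*x$, and the least singular value of $S^*$ is $\sigma$. Hence
$$\|T^*f\|\le\sigma\|\Delta x\|.\tag{4.6}$$
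Consider
$$Q(s)=\Big\|\sum_ax_ae_{\sqrt s\,a}\Big\|^2=\sum_{a,b}x_a\bar x_b\exp\Big(s\pi\big(\bar ab-\tfrac12|a|^2-\tfrac12|b|^2\big)\Big).$$
By (4.6) and (4.5),
$$Q'(1)=\|S\Delta x\|^2-\operatorname{Re}\langle S\Delta^*\Delta x,Sx\rangle=\|Tf\|^2-\sigma^2\|\Delta x\|^2\le(m-1)\sigma^2.$$

The continuous function $\mu(s)=\sigma(\sqrt sX)^2$ satisfies $\mu\le Q$, with equality at $s=1$. Its upper right Dini derivative at $1$ is therefore at most $(m-1)\mu(1)$. Applying this to $\sqrt sX$ in place of $X$, we see that its upper right Dini derivative at any $s>0$ is at most $(m-1)\mu(s)/s$. Thus $s^{1-m}\mu(s)$ is nonincreasing, which proves (i).

*Step 3.* Write $D=D^+(Z)$. If $t^2>\max\{1,D\}$, then (i) and Theorem 2.2 give
$$c_m(Z)\ge t^{1-m}c_m(tZ)\ge\kappa t^{-m}.$$
This is the lower bound in (ii). Since $c_m\le1$, it remains to prove the upper bound when $D>1$.

Define $R=R_m$ by $\pi DR^2=m$. By (2.1), a translate of $Z$ contains a set $X_m\subset B(0,R)$ of $m$ points. Let $\tau_m$ be the uniform probability measure on $X_m/R$. By the definition of $D$, every weak limit $\tau$ satisfies $\tau(B)\le|B|/\pi$ for all open discs $B$. As $\tau$ is a probability measure on the closed unit disc, it must be normalized area measure on that disc. So $\tau_m$ converges to this measure.

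Let $b$ be a point of $X_m$ nearest to $0$, so that $b/R\to0$. Put $H(z)=\prod_{a\in X_m}(z-a)$. We have $\int\log|\zeta|\,d\tau=-1/2$ and $\int\log|z-\zeta|\,d\tau=\log|z|$ for $|z|>1$. Weak convergence, with the logarithm truncated from below in the first estimate, gives
$$|H'(b)|\le R^me^{-m/2+o(m)},\qquad \min_{|z|=\sqrt DR}|H(z)|\ge(\sqrt DR)^me^{-o(m)}.$$

Let $F$ correspond to $e_b$ in the dual basis of $\{e_a\}_{a\in X_m}$. Then $|F(b)|\ge1$, $F$ vanishes on the rest of $X_m$, and $|F|\le e^{m/2}/\sigma(X_m)$ on the circle $|z|=\sqrt DR$. The residue formula
$$\frac{F(b)}{H'(b)}=\frac1{2\pi i}\int_{|z|=\sqrt DR}\frac{F(z)}{H(z)}\,dz$$
now yields $\sigma(X_m)\le D^{-m/2}e^{o(m)}$. $\square$

**4.3. Proof of Theorem 3.3.** Put $v=\min\{1,v_1(\Lambda)\}$. Theorem 3.2(ii), applied within elliptic curves, and the bound $c_m\le1$ give $\limsup c_m^{2/m}\le v$. The same theorem settles the case $d=1$, so let $d\ge2$.

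Fix $0<\varepsilon<1/4$ and an integer $K\ge1$. Let $\mathcal E$ be the finite set of elliptic curves of volume at most $2/\varepsilon$. Let $0\in X\subset\Lambda$ and $\#X=m$. Call a line $a+E$, with $E\in\mathcal E$ and $a\notin E$, *rich* if it contains more than $K$ points of $X$. Write $X=X_1\cup X_2\cup X_3$, where each part contains $0$, and in addition

- $X_1$ contains the points of $X$ on the lines $E\in\mathcal E$;
- $X_2$ contains the points of $X$ on rich lines;
- $X_3$ contains the remaining points.

All estimates below are uniform in $X$.

*Step 1.* Put $\alpha=1-4\varepsilon$. Each $a\in X_1\setminus\{0\}$ lies on exactly one $E\in\mathcal E$. By (2.2), (4.2) and Theorem 3.2(ii), the set $(X\cap E)-a$ has a fundamental function $G_a$ with
$$|G_a|_\alpha\le1/c_m\big(\sqrt\alpha(\Lambda\cap E)\big)\le(\alpha v)^{-m/2}e^{o(m)}.$$
For distinct $E,E'\in\mathcal E$, fix a complex linear form $\xi_{E,E'}$ vanishing on $E'$ but not on $E$. Its modulus is bounded below on $(\Lambda\cap E)\setminus\{0\}$. Define
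$$F_a(z)=G_a(z-a)\,e^{\pi\alpha(z-a)\cdot\bar a}\prod_{E'\in\mathcal E\setminus\{E\}}\frac{\xi_{E,E'}(z)}{\xi_{E,E'}(a)}.$$
Then $F_a(a)=1$, and $F_a$ vanishes on the rest of $X_1$. The identity $|z-a|^2+2\operatorname{Re}((z-a)\cdot\bar a)=|z|^2-|a|^2$ shows that $|F_a|_{\alpha+\varepsilon}\le C_\varepsilon|G_a|_\alpha$. The function $1-\sum_aF_a$ is fundamental for $X_1$, so
$$N_{1-3\varepsilon}(X_1)\le(\alpha v)^{-m/2}e^{o(m)}.\tag{4.7}$$

*Step 2.* For $E\in\mathcal E$, the orthogonal projection onto $E^\perp$ maps $\Lambda$ onto a lattice. It maps the rich lines parallel to $E$ to at most $m/K$ nonzero points. By Lemma 4.3(ii), Lemma 4.5 applies to all subsets of the projected lattice, with $r=2$ and $\beta=0$.

Hence these points have a fundamental function $F_E$ with $\log|F_E|_{\varepsilon/\#\mathcal E}\le C_\varepsilon(m/K+1)$. Composing with the projections and multiplying over $E$, we obtain
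$$\log N_\varepsilon(X_2)\le C_\varepsilon(m/K+1),\tag{4.8}$$
where $C_\varepsilon$ does not depend on $K$.

*Step 3.* Let $\mathcal X$ consist of the subsets of $\Lambda$ with at most $K$ points on every translate of every $E\in\mathcal E$. This family is closed and translation invariant, and it contains $X_3$. Let $Y\in\mathcal X$, and let $U$ be a real subspace of dimension at most $2$. There are three cases.

- If $U\in\mathcal E$, then $Y\cap U$ is finite, so $\delta(Y\cap U)=0$.
- If $U$ is another elliptic curve, then $\delta(Y\cap U)\le\varepsilon/2$ by Proposition 2.6.
- Otherwise $\delta(Y\cap U)=0$ by Lemma 4.3(ii).

Lemma 4.5 with $r=3$ therefore gives
$$\log N_\varepsilon(X_3)\le C_{\varepsilon,K}\,m^{2/3}.\tag{4.9}$$

By (2.2), the estimates (4.7)–(4.9) together bound $N_{1-\varepsilon}(X)$. From (4.1) we conclude that
$$\liminf_{m\to\infty}c_m(\Lambda)^{2/m}\ge(1-4\varepsilon)\,v\,e^{-2C_\varepsilon/K}.$$
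Let $K\to\infty$ and then $\varepsilon\to0$. $\square$

**4.4. Proof of Theorem 3.4.** The upper bound for $c_m$ is Lemma 4.6. For the lower bound, put $\alpha=\frac14(n+1)^{-2}$. No subtorus has dimension less than $k$, so Lemmas 4.3(ii) and 4.5 apply with $r=2k$ and $\beta=0$. Thus every set $X\subset\Lambda$ of $m$ points containing $0$ has a fundamental function $F$ with $\log|F|_\alpha\le Cm^{1/k}$.

Let $p$ be the Bargmann transform of $g$, and put
$$G=p\cdot\big(1-(1-F^{n+1})^{n+1}\big).$$
Then $\log|G|_{1/2}\le Cm^{1/k}$. The function $G-p$ vanishes to order at least $n+1$ at $0$, and $G$ vanishes to order at least $n+1$ at the other points of $X$.

The number $\langle G,W_\lambda p\rangle=\langle W_{-\lambda}G,p\rangle$ depends only on the derivatives of $G$ of order at most $n$ at $\lambda$. It therefore equals $1$ for $\lambda=0$, and $0$ for $\lambda\in X\setminus\{0\}$. Apply this construction to each of the sets $Y-a$, $a\in Y$, where $Y\subset\Lambda$ is any set of $m$ points. Lemma 4.1 then gives $\sigma(g,Y)\ge\exp(-Cm^{1/k})$. $\square$
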